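# A Short Proof of the Learnability of Gaussians with Flexible Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying and Zhou (2007) proved that the unit balls of all Gaussian reproducing kernel Hilbert spaces on a subset of $\mathbb R^n$, with a free variance in each coordinate, together form a uniform Glivenko-Cantelli (uGC) class. We give a self-contained proof of about one page. On $m$ given points, all Gaussian Gram matrices are averages of the same $m^{2n}$ or fewer zero-one matrices. After symmetrization, the supremum over the variances is therefore bounded by a finite sum. No covering numbers, combinatorial dimensions, chaining or concentration theorems are used. The proof yields an explicit exponential inequality, and it doubles the exponents in the learning rates of the original paper.

**Keywords:** Gaussian kernel, flexible variances, Glivenko-Cantelli class, Gram matrix, symmetrization, regularization scheme

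## 1. Introduction

Let $X$ be an arbitrary subset of $\mathbb R^n$, and let $x_1,x_2,\ldots$ be independent samples from a Borel probability measure $\mu$ on $X$. A learning algorithm that searches a set $\mathcal G$ of functions sees empirical means in place of integrals. The largest error caused by this substitution is

$$D_m(\mathcal G)=\sup_{f\in\mathcal G}\Big|\frac1m\sum_{i=1}^m f(x_i)-\int_X f\,d\mu\Big|.$$

The set $\mathcal G$ is called *uniform Glivenko-Cantelli* (uGC) (Dudley et al., 1991) when

$$\lim_{\ell\to\infty}\ \sup_\mu\ \Pr\Big\{\sup_{m\ge\ell}D_m(\mathcal G)>\eta\Big\}=0,\qquad\forall\eta>0. \tag{1}$$

Our function sets come from the Gaussian kernels

$$K^\sigma(x,u)=\exp\Big\{-\sum_{k=1}^n\frac{(x^{(k)}-u^{(k)})^2}{\sigma_k^2}\Big\},\qquad \sigma\in\Sigma:=(0,\infty)^n,$$

where $x^{(k)}$ is the $k$th coordinate of $x$. Write $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ for the reproducing kernel Hilbert space of $K^\sigma$ on $X$ (Aronszajn, 1950). It contains the functions $K^\sigma_x=K^\sigma(x,\cdot)$, and

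$$f(x)=\langle f,K^\sigma_x\rangle_\sigma,\qquad\forall x\in X,\ f\in\mathcal H_\sigma. \tag{2}$$

In particular, each $f\in\mathcal H_\sigma$ is continuous and bounded by $\|f\|_\sigma$.

### 1.1 Regularization with Flexible Variances

Given samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ in $X\times Y$ with $Y\subseteq\mathbb R$, a loss $V:Y\times\mathbb R\to\mathbb R_+$ and a parameter $\lambda>0$, one may let the data choose the variances along with the function:

$$f_{\mathbf z,\lambda}=\arg\min_{\sigma\in\Sigma}\min_{f\in\mathcal H_\sigma}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_\sigma^2\big\},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)). \tag{3}$$

If $V(y_i,0)\le M$ for all $i$, comparison with $f=0$ shows that the minimizer has norm at most $\sqrt{M/\lambda}$ in the selected space. Up to this factor, the scheme searches the following set.

**Definition 1** *The normalized hypothesis set of the Gaussians with flexible variances is*

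$$\mathcal H=\bigcup_{\sigma\in\Sigma}\{f\in\mathcal H_\sigma:\ \|f\|_\sigma\le1\}.$$

We abbreviate $D_m=D_m(\mathcal H)$. This supremum, like the other suprema over $\mathcal H$ in the proof, is lower semicontinuous in the sample. Since $X$ is separable, these suprema are measurable.

### 1.2 uGC Property by Counting Matrices

The purpose of this paper is to give a short proof of the following theorem. Its first assertion is the main result, Theorem 3, of Ying and Zhou (2007).

**Theorem 2** *For every $n\in\mathbb N$ and every $X\subseteq\mathbb R^n$, the set $\mathcal H$ is uGC. Moreover, for every Borel probability measure $\mu$ on $X$ and every $m\in\mathbb N$,*

$$\mathbb E\exp\Big\{\frac{mD_m^2}{16}\Big\}\le 2m^{2n}. \tag{4}$$

The original proof first reduces $\mathcal H$ to the set of functions $K_x^\sigma$. It bounds the $V_\gamma$ dimension of that set in one variable, converts the bound into covering numbers by the results of Alon et al. (1997), takes products of covers, and applies the entropy criterion of Dudley et al. (1991). The steps after the reduction can be replaced by an appeal to Vapnik-Chervonenkis theory, but the reduction itself costs a square root in the rate. For related error bounds, see Micchelli et al. (2016).

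Other approaches work with the family of kernels. Srebro and Ben-David (2006) bound the pseudo-dimension of Gaussian families and deduce covering numbers for the union of the unit balls. The most direct route we know is that of Ying and Campbell (2010). They reduce the problem to a supremum of quadratic forms in random signs, bound it by an entropy integral for Rademacher chaos, and bound the entropy by the pseudo-dimension. Sriperumbudur et al. (2009) and Sriperumbudur (2016, Theorem 3.3) combine this method with a concentration inequality to control the uniform deviation. For VC-subgraph families of kernels it gives the order $m^{-1/2}$, which is better by a factor $\sqrt{\log m}$ than what (4) provides. Our contribution is the proof, and we claim no new rate.

We start from the same quadratic forms and observe that their matrices lie in a polytope with few vertices (Lemma 4). This observation takes the place of the dimension bound, the covering theorem and the entropy integral. Working with an exponential moment makes a separate concentration step unnecessary.

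The remaining ingredients are known, and we prove them in the form needed. The plan of symmetrizing and then counting is that of Vapnik and Chervonenkis (1971), and we symmetrize as in van der Vaart and Wellner (1996, Lemma 2.3.1). The passage from a unit ball to a Gram matrix is standard (Bartlett and Mendelson, 2002). Lemma 5 adapts the moment computation that Cortes et al. (2010) use for convex combinations of finitely many kernels. Lemma 4 rests on the classical device of writing a function as an average of indicators. Portier (2026) has recently used that device, with Jensen's inequality and symmetrization, to avoid entropy integrals for VC-subgraph classes such as the translates and dilates of a univariate Gaussian. We have not seen it applied to Gaussian Gram matrices to prove Theorem 2.

Section 2 states the consequences for the scheme (3). The whole proof of Theorem 2 is in Sections 3 and 4, which do not depend on Section 2. The error bound and the learning rates are derived in Section 5.

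## 2. Consequences for Error Analysis: Two Examples

Let $\mathbf z$ be drawn independently from a probability measure $\rho$ on $X\times Y$ with marginal $\rho_X$. Put $\mathcal E(f)=\int V(y,f(x))\,d\rho$, and let $\mathcal E^*$ be its infimum over measurable functions. The regularization error is

$$\widetilde{\mathcal D}(\lambda)=\inf_{\sigma\in\Sigma}\inf_{f\in\mathcal H_\sigma}\big\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_\sigma^2\big\}.$$

Like Ying and Zhou (2007), we assume that (3) has a solution, which we take to be measurable in $\mathbf z$.

**Theorem 3** *Suppose that, almost surely, $V(y,0)\le M$ and $V(y,\cdot)$ is Lipschitz with constant $C_\lambda$ on $[-\sqrt{M/\lambda},\sqrt{M/\lambda}]$. Then*

$$\mathbb E\big[\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*\big]\le 4C_\lambda\sqrt{\frac{M\log(2m^{2n})}{\lambda m}}+\widetilde{\mathcal D}(\lambda).$$

Theorem 20 of Ying and Zhou (2007) has $m^{-1/4}$ where this bound has $m^{-1/2}$. We illustrate the effect on their two examples, assuming in both that $\widetilde{\mathcal D}(\lambda)=O(\lambda^\beta)$ as $\lambda\to0$ for some $\beta>0$.

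**Example 1** *Let $V(y,t)=(y-t)^2$, let $|y|\le M_0$ almost surely, and let $f_\rho(x)=\mathbb E[y\,|\,x]$. With $\lambda=(\log m/m)^{1/(2+2\beta)}$,*

$$\mathbb E\,\|f_{\mathbf z,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}=O\Big((\log m/m)^{\frac{\beta}{2+2\beta}}\Big).$$

For instance, suppose that $X$ is a bounded Lipschitz domain, $\rho_X$ is the Lebesgue measure, and $f_\rho$ lies in the Sobolev space $H^s(X)$ with $0<s\le2$. Proposition 22 of Ying and Zhou (2007) allows $\beta=2s/(2s+n)$. The resulting exponent $s/(4s+n)$ is twice theirs.

**Example 2** *Let $Y=\{1,-1\}$ and $V(y,t)=\max\{1-yt,0\}$. Denote the misclassification probability by $\mathcal R$ and the Bayes rule by $f_c$. With $\lambda=(\log m/m)^{1/(1+2\beta)}$,*

$$\mathbb E\big[\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\big]=O\Big((\log m/m)^{\frac{\beta}{1+2\beta}}\Big).$$

Ying and Zhou use $\beta=\theta/(2+\theta)$, where $\theta$ is the separation exponent of Chen et al. (2004). This value gives the exponent $\theta/(2+3\theta)$, again twice theirs.

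## 3. Reducing the Set of Gram Matrices

In this section we replace the continuum of variances by a finite set of matrices. For $\mathbf x=(x_i)_{i=1}^m\in X^m$, let $[K^\sigma]_{\mathbf x}=(K^\sigma(x_i,x_j))_{i,j=1}^m$.

**Lemma 4** *For every $\mathbf x\in X^m$ there is a set $\mathcal A_{\mathbf x}$ of at most $m^{2n}$ zero-one matrices whose convex hull contains $[K^\sigma]_{\mathbf x}$ for all $\sigma\in\Sigma$.*

**Proof** For $r\in[0,\infty)^n$ define the $m\times m$ matrix $A^r$ by

$$A^r_{ij}=\begin{cases}1,&\text{if }(x_i^{(k)}-x_j^{(k)})^2\le r_k\text{ for all }k=1,\ldots,n,\\ 0,&\text{otherwise,}\end{cases}$$

and let $\mathcal A_{\mathbf x}$ be the set of these matrices. For each $k$, the numbers $(x_i^{(k)}-x_j^{(k)})^2$ take at most $m^2$ values, one of which is $0$. Rounding $r_k$ down to the nearest of these values does not change $A^r$. Hence $|\mathcal A_{\mathbf x}|\le m^{2n}$.

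Now let $r_1,\ldots,r_n$ be independent exponential random variables with means $\sigma_1^2,\ldots,\sigma_n^2$. Then

$$\mathbb E_r A^r_{ij}=\prod_{k=1}^n\Pr\big\{r_k\ge(x_i^{(k)}-x_j^{(k)})^2\big\}=K^\sigma(x_i,x_j).$$

So $[K^\sigma]_{\mathbf x}=\mathbb E_rA^r$ is a convex combination of elements of $\mathcal A_{\mathbf x}$. ■

The matrices $A^r$ need not be positive semidefinite: the points $0,1,2\in\mathbb R$ with $r=1$ give determinant $-1$. Thus we have left the class of kernels. This does no harm, because the next lemma uses only the size of the entries.

## 4. Zero-One Matrices Yield the uGC Property

In this section we prove Theorem 2, beginning with a bound for a single matrix. Let $\varepsilon=(\varepsilon_i)_{i=1}^m$ be uniformly distributed on $\{1,-1\}^m$ and independent of all samples.

**Lemma 5** *Every $m\times m$ zero-one matrix $A$ satisfies $\mathbb E_\varepsilon\exp\{\varepsilon^TA\varepsilon/(4m)\}\le2$.*

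**Proof** For $p\in\mathbb N$,

$$\mathbb E_\varepsilon(\varepsilon^TA\varepsilon)^p=\sum_{i_1,\ldots,i_{2p}=1}^m A_{i_1i_2}\cdots A_{i_{2p-1}i_{2p}}\ \mathbb E_\varepsilon[\varepsilon_{i_1}\cdots\varepsilon_{i_{2p}}].$$

The last expectation is $1$ if the $2p$ positions can be split into pairs carrying equal indices, and $0$ otherwise. There are $1\cdot3\cdots(2p-1)\le2^pp!$ pairings, and each is compatible with $m^p$ index sequences. So the sum is at most $(2m)^pp!$. Expanding the exponential gives

$$\mathbb E_\varepsilon\exp\Big\{\frac{\varepsilon^TA\varepsilon}{4m}\Big\}\le\sum_{p=0}^\infty\frac{(2m)^pp!}{(4m)^pp!}=2.\qquad■$$

**Proof of Theorem 2.** Put

$$S(\mathbf x,\varepsilon)=\sup_{f\in\mathcal H}\Big|\sum_{i=1}^m\varepsilon_if(x_i)\Big|,\qquad \Phi(t)=\exp\Big\{\frac{t^2}{4m}\Big\}.$$

The function $\Phi$ is convex and increasing on $[0,\infty)$. By (2), the Schwarz inequality and Lemma 4,

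$$S(\mathbf x,\varepsilon)^2\le\sup_{\sigma\in\Sigma}\Big\|\sum_{i=1}^m\varepsilon_iK^\sigma_{x_i}\Big\|_\sigma^2=\sup_{\sigma\in\Sigma}\ \varepsilon^T[K^\sigma]_{\mathbf x}\,\varepsilon\le\max_{A\in\mathcal A_{\mathbf x}}\varepsilon^TA\varepsilon .$$

Therefore, by Lemma 5, for every $\mathbf x\in X^m$,

$$\mathbb E_\varepsilon\Phi\big(S(\mathbf x,\varepsilon)\big)\le\sum_{A\in\mathcal A_{\mathbf x}}\mathbb E_\varepsilon\exp\Big\{\frac{\varepsilon^TA\varepsilon}{4m}\Big\}\le2m^{2n}. \tag{5}$$

To pass from $S$ to $D_m$, let $\mathbf x'$ be an independent copy of the random sample $\mathbf x$. Then

$$\begin{aligned}
\mathbb E\,\Phi\Big(\frac{mD_m}2\Big)&\le\mathbb E\,\Phi\Big(\frac12\sup_{f\in\mathcal H}\Big|\sum_{i=1}^m\big(f(x_i)-f(x_i')\big)\Big|\Big)\\
&=\mathbb E\,\Phi\Big(\frac12\sup_{f\in\mathcal H}\Big|\sum_{i=1}^m\varepsilon_i\big(f(x_i)-f(x_i')\big)\Big|\Big)\\
&\le\mathbb E\,\Phi\Big(\frac{S(\mathbf x,\varepsilon)+S(\mathbf x',\varepsilon)}2\Big)\le\mathbb E\,\Phi\big(S(\mathbf x,\varepsilon)\big).
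\end{aligned}$$

The first line is Jensen's inequality in $\mathbf x'$, since $\int f\,d\mu=\mathbb Ef(x_i')$. The second holds because exchanging $x_i$ with $x_i'$ preserves the joint distribution. The third uses the triangle inequality and the convexity of $\Phi$. Together with (5), this proves (4).

Finally, by (4) and Markov's inequality,

$$\Pr\Big\{\sup_{m\ge\ell}D_m>\eta\Big\}\le\sum_{m\ge\ell}2m^{2n}e^{-m\eta^2/16}.$$

The right side is the tail of a convergent series that does not depend on $\mu$. Hence (1) holds and $\mathcal H$ is uGC. ■

For isotropic variances, $\sigma_1=\cdots=\sigma_n$, a single threshold on $|x_i-x_j|^2$ suffices in Lemma 4. For that smaller hypothesis set, the same proof gives (4) with $2m^2$ on the right in every dimension.

## 5. Error Bound and Learning Rates

It remains to verify the statements of Section 2. For these we quote the contraction inequality (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9): if $T\subset\mathbb R^m$ is bounded and $\phi_1,\ldots,\phi_m:\mathbb R\to\mathbb R$ are Lipschitz with constant $L$, then

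$$\mathbb E_\varepsilon\sup_{t\in T}\sum_{i=1}^m\varepsilon_i\phi_i(t_i)\le L\,\mathbb E_\varepsilon\sup_{t\in T}\sum_{i=1}^m\varepsilon_it_i. \tag{6}$$

**Proof of Theorem 3.** Let $B=\sqrt{M/\lambda}$ and $\Delta=\sup_{f\in B\mathcal H}\{\mathcal E(f)-\mathcal E_{\mathbf z}(f)\}$. Almost surely $f_{\mathbf z,\lambda}\in B\mathcal H$. So for any $\sigma\in\Sigma$ and $g\in\mathcal H_\sigma$, the definition (3) gives

$$\mathcal E(f_{\mathbf z,\lambda})\le\Delta+\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\le\Delta+\mathcal E_{\mathbf z}(g)+\lambda\|g\|_\sigma^2.$$

Taking expectations, and then the infimum over $\sigma$ and $g$, we obtain

$$\mathbb E\big[\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*\big]\le\mathbb E\Delta+\widetilde{\mathcal D}(\lambda).$$

Symmetrize as in Section 4, now without $\Phi$ and without absolute values. Then apply (6) with $\phi_i$ equal to $V(y_i,\cdot)$ on $[-B,B]$ and extended continuously by constants. This yields

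$$\mathbb E\Delta\le\frac2m\,\mathbb E\sup_{f\in B\mathcal H}\sum_{i=1}^m\varepsilon_iV(y_i,f(x_i))\le\frac{2C_\lambda B}m\,\mathbb E\,S(\mathbf x,\varepsilon).$$

By (5) and Jensen's inequality, $\mathbb E\,S(\mathbf x,\varepsilon)\le2\sqrt{m\log(2m^{2n})}$, and the theorem follows. ■

**Proof of Example 1.** For $\lambda\le1$ we may take $M=M_0^2$ and $C_\lambda=4M_0/\sqrt\lambda$. Also $\mathcal E(f)-\mathcal E^*=\|f-f_\rho\|^2_{L^2_{\rho_X}}$. Theorem 3 bounds the expected error by $O(\lambda^{-1}\sqrt{\log m/m}+\lambda^\beta)$, and the stated $\lambda$ balances the two terms. ■

**Proof of Example 2.** Here $M=C_\lambda=1$. Zhang (2004) showed that $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E^*$ for every measurable $f$. Theorem 3 thus gives the bound $O(\lambda^{-1/2}\sqrt{\log m/m}+\lambda^\beta)$, and the stated $\lambda$ again balances the two terms. ■
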